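\documentclass[11pt,a4paper]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newcommand{\cc}[1]{\langle\langle #1\rangle\rangle}
\newcommand{\RE}{\mathrm{Re}\,}
\newcommand{\IM}{\mathrm{Im}\,}

\begin{document}

\title[An elementary derivation of the two-level virial term]{An Elementary Derivation of the Two-Level Virial Term for Time-Reversal Invariant Disordered Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kronm\"uller, Yevtushenko and Cuevas used a supersymmetric field theory to calculate the two-level term of the virial expansion for almost diagonal real symmetric Gaussian matrices. Their four formulas give the real part of the two point Green's function at the band center, for equal and for distinct sites, in energy and in time. We prove all four by writing a $2\times2$ matrix in polar coordinates. The proof needs no Grassmann variables, saddle point or resummation. It also bounds the error: if the diagonal variances are one, each pair of sites coupled with variance $b\le1/4$ contributes an absolute error $O(b)$, uniformly in the nonzero frequency and in time. Terms with three or more levels are not considered.
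\end{abstract}

\maketitle

\section{Introduction}

Almost diagonal random matrix theories (ADRMT) model disordered systems in which the hopping is weak compared with the spread of the site energies. A prominent example is the critical power law banded ensemble (PLBRMT) \cite{Mirlin96} at small bandwidth, whose eigenfunctions are strongly multifractal \cite{ME,CK}. Correlation functions of such ensembles are studied with the virial expansion (VE), which orders the contributions by the number of coupled levels.

The VE grew out of Levitov's treatment of resonant pairs \cite{Levitov}. Mirlin and Evers \cite{ME} applied that treatment to the PLBRMT and obtained the fractal dimensions and the level correlations from a $2\times2$ Hamiltonian. A systematic expansion of the spectral form factor, including the orthogonal case, was built on the Trotter formula in \cite{YK}. A supersymmetric version, which also describes eigenfunctions, was given for the unitary class in \cite{YO}.

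Kronm\"uller, Yevtushenko and Cuevas \cite{KYC} carried the supersymmetric VE over to the orthogonal class. Their main result expresses the two-level term of the two point Green's function through the modified Bessel functions $I_0$ and $I_1$, for an arbitrary profile of small variances. To obtain it, they parametrize a pair of $8\times8$ supermatrices and make a saddle point approximation. They then integrate out the remaining commuting and Grassmann variables, sum the resulting divergent series by a Fourier transform, and transform back. The result was later used to study the return probability \cite{KOY}. We know of no other derivation of the full set of formulas.

In this paper we prove these formulas by elementary means, with an error bound, for off-diagonal variances up to $1/4$. The reason for the Bessel functions is that the real symmetric $2\times2$ matrices with eigenvalues $\pm\omega/2$ form a circle. On this circle the Gaussian weight is an exponential of $\cos2\theta$, and the relevant products of eigenvector intensities are linear in $\cos2\theta$. One angular integral therefore gives the energy representation. A sum rule and one sine transform give the time representation.

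Several ingredients are old. The use of a $2\times2$ Hamiltonian comes from \cite{Levitov,ME}. The function $I_0$ is known to appear in the spacing distributions of $2\times2$ ensembles \cite{LH,GR}, and our polar coordinates are those used for that purpose by Grossmann and Robnik \cite{GR}. The contour shift in Section 5 is a standard device, and the sine transform belongs to the classical theory of self-reciprocal functions \cite{Titchmarsh}. Our contribution is to show that these tools give the entire result of \cite{KYC}, resolved in the sites, with a controlled error and without any selection of resonant configurations.

Sections 2 and 3 define the correlation function and its two-level term. Section 4 calculates the correlator of the local densities of states (LDOS) of two sites exactly, and Section 5 relates it to the Green's functions. The generic results are derived in Section 6 and collected there in Theorem~\ref{main}. Section 7 applies them to the critical PLBRMT. The sine transform is evaluated in the Appendix.

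\section{Main Definitions}

Let $H$ be a real symmetric $N\times N$ matrix whose entries $H_{ik}$, $i\le k$, are independent centered Gaussian variables with
\begin{equation}
\langle H_{ii}^2\rangle=1,\qquad \langle H_{ik}^2\rangle=b_{ik}\le\frac14\quad(i\ne k).
\label{ens}
\end{equation}
Nothing else is assumed about the profile $b_{ik}$. The two point Green's function at the band center is
\begin{equation}
\fl \mathcal G_{pq}(\omega)=G^R_{pp}(\omega/2)\,G^A_{qq}(-\omega/2),\qquad
G^{R/A}(E)=(E-H\pm i\eta)^{-1}.
\end{equation}
We study its connected average, $\cc{uv}=\langle uv\rangle-\langle u\rangle\langle v\rangle$. The limit $\eta\to+0$ is taken after averaging and after integration against a bounded continuous function of $\omega$. Real parts then become finite measures, which may contain a term proportional to $\delta(\omega)$. As in \cite{KYC}, the time representation is
\begin{equation}
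\RE\cc{\mathcal G_{pq}(t)}=\frac1\Delta\int_{-\infty}^{\infty}d\omega\,e^{-i\omega t}\,\RE\cc{\mathcal G_{pq}(\omega)},
\end{equation}
where the mean level spacing $\Delta$ serves only as a normalization.

All constants implied by $O(\cdot)$ are absolute. We use two standard facts about the Bessel functions of order $\nu=0,1$ \cite[Eqs.~10.32.3 and 10.40.1]{DLMF}:
\begin{eqnarray}
I_\nu(z)=\frac1{2\pi}\int_0^{2\pi}d\theta\,e^{z\cos2\theta}\cos(2\nu\theta),
\label{Iint}\\
e^{-z}I_\nu(z)=(2\pi z)^{-1/2}\left[1+O(1/z)\right],\qquad z\to+\infty.
\label{Ias}
\end{eqnarray}

\section{The Virial Expansion}

Let the subscript $0$ denote the ensemble in which all off-diagonal variances are set to zero. Let the subscript $\{ik\}$ denote the ensemble in which only $b_{ik}$ is retained. The two-level term of the VE is
\begin{equation}
\cc{\mathcal G^{(2)}_{pq}}=\sum_{i<k}\left[\cc{\mathcal G_{pq}}_{\{ik\}}-\cc{\mathcal G_{pq}}_0\right].
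\label{VE}
\end{equation}
This is the definition of \cite{KYC}, written without superintegrals. Indeed, a variance $b_{ik}$ enters the integrand there only through the factor $\exp(-2b_{ik}\mathrm{Str}[Q_iQ_k])$. The two-level term is defined by replacing the product of these factors with $\sum_{i<k}\left(\exp(-2b_{ik}\mathrm{Str}[Q_iQ_k])-1\right)$. Replacing a factor by one is the same as setting its variance to zero.

If $p\ne q$, only the pair $\{pq\}$ contributes to \eref{VE}, because otherwise $G^R_{pp}$ and $G^A_{qq}$ are independent. If $p=q$, only the pairs containing $p$ contribute. Hence
\begin{equation}
\fl \cc{\mathcal G^{(2)}_{pp}(\omega)}=\sum_{n\ne p}g_1(\omega;b_{pn}),\qquad
\cc{\mathcal G^{(2)}_{p\ne q}(\omega)}=g_2(\omega;b_{pq}),
\label{pairs}
\end{equation}
where
\begin{equation}
g_j(\omega;b)=\cc{\mathcal G_{1j}(\omega)}_b-\cc{\mathcal G_{1j}(\omega)}_0,\qquad j=1,2,
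\end{equation}
refers to a $2\times2$ matrix with off-diagonal variance $b$. It remains to calculate $\RE g_j$ for $0<b\le1/4$.

\section{Parametrization of the Two-Level Matrices}

We write
\begin{equation}
H=\left(\begin{array}{cc}m+x&h\\ h&m-x\end{array}\right),\qquad x=r\cos\theta,\quad h=r\sin\theta .
\end{equation}
The variables $m,x,h$ are independent, with variances $1/2$, $1/2$ and $b$. Their distribution is
\begin{equation}
\fl \frac{e^{-m^2}dm}{\sqrt\pi}\;
\exp\left(-r^2-\frac{\lambda^2r^2\sin^2\theta}{2b}\right)\frac{r\,dr\,d\theta}{\pi\sqrt{2b}},
\qquad \lambda=\sqrt{1-2b}.
\label{measure}
\end{equation}
The eigenvalues are $m\pm r$. The corresponding eigenvectors have the intensities $(1\pm\cos\theta)/2$ on site 1 and $(1\mp\cos\theta)/2$ on site 2.

Consider the correlator of the LDOS $\rho_j(E)=-\IM G^R_{jj}(E)/\pi$,
\begin{equation}
K_j(\omega;b)=2\pi^2\langle\rho_1(\omega/2)\,\rho_j(-\omega/2)\rangle_b .
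\end{equation}
It is a sum over four ordered pairs of levels $m+a$, $m+a'$, with $a,a'\in\{r,-r\}$. For each pair, the average over $m$ gives\footnote{At $\eta>0$ the delta functions on the left are Cauchy densities of width $\eta$. Take their arguments $\xi,\xi'$ as integration variables in place of $\omega,m$; the Jacobian is one. The integral against a test function $\chi$ becomes the mean of $\pi^{-1/2}e^{-(a+a'+\xi+\xi')^2/4}\chi(a-a'+\xi-\xi')$ over two Cauchy variables. Bounded convergence justifies the limit $\eta\to+0$, also under the average over $r,\theta$.}
\begin{equation}
\fl \left\langle\delta\left(\frac\omega2-m-a\right)\delta\left(-\frac\omega2-m-a'\right)\right\rangle_m
=\frac{e^{-(a+a')^2/4}}{\sqrt\pi}\,\delta(\omega-a+a').
\end{equation}
For two different levels, the product of intensities is $\sin^2\theta/4$ if $j=1$, and $(1\pm\cos\theta)^2/4$ if $j=2$. Terms odd in $\cos\theta$ vanish on averaging, so these products may be replaced by
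\begin{equation}
w_1=\frac{1-\cos2\theta}8,\qquad w_2=\frac{3+\cos2\theta}8 .
\end{equation}
The four products add up to one. Therefore
\begin{equation}
\fl K_j(\omega;b)=2\pi^{3/2}\left\langle w_j\left[\delta(\omega-2r)+\delta(\omega+2r)\right]
+(1-2w_j)\,e^{-r^2}\delta(\omega)\right\rangle_b .
\label{K}
\end{equation}
For $\omega\ne0$ the delta functions fix $r=|\omega|/2$, and \eref{measure} gives the exact formula
\begin{equation}
\fl K_j(\omega;b)=e^{-\omega^2/4}\,\sqrt{2\pi}\,y\int_0^{2\pi}d\theta\,w_j\,e^{-2\lambda^2y^2\sin^2\theta},
\qquad y=\frac{|\omega|}{4\sqrt b}.
\label{circle}
\end{equation}
At $b=0$ each site carries one level, and the two levels are independent standard Gaussian variables. Thus, for $\omega\ne0$,
\begin{equation}
K_1(\omega;0)=0,\qquad K_2(\omega;0)=\pi e^{-\omega^2/4}.
\label{K0}
\end{equation}

\section{LDOS Representation of the Two Point Green's Function}

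Put $u=G^R_{11}(\omega/2)$ and $v=G^R_{jj}(-\omega/2)$, so that $\mathcal G_{1j}=uv^*$. Since $\RE(uv^*)=2\,\IM u\,\IM v+\RE(uv)$, we have
\begin{equation}
\RE\cc{\mathcal G_{1j}}=K_j+\RE\left[\langle uv\rangle-\langle u\rangle\langle v\rangle^*\right].
\label{split}
\end{equation}
The three averages in the bracket contain only retarded functions, which are bounded and analytic in $\IM m\le0$. We may therefore move the contour of the $m$ integration to $\IM m=-1$. This inserts a factor $e^{1+2im}$, with $m$ real again, and replaces $\eta$ by $1+\eta$. The shifted resolvent $G$ obeys
\begin{equation}
\|G\|\le1,\qquad \|G(E)\|\le\frac{1+|m|+r}{\sqrt{1+E^2}},\qquad \partial_hG=G\sigma_xG,
\end{equation}
where $\sigma_x$ is the Pauli matrix. The second bound follows from the first and from $(E+i+i\eta)G=1+HG$.

Consequently, the shifted $u$ and $v$ and their first two $h$-derivatives are $O\left(\epsilon(1+|m|+r)\right)$, where $\epsilon=(1+\omega^2)^{-1/2}$. Apply Taylor's formula at $h=0$ with a second order remainder. The term linear in $h$ has zero mean. Hence $\langle u\rangle$ and $\langle v\rangle$ are $O(\epsilon)$ and differ from their values at $b=0$ by $O(b\epsilon)$. Likewise, $\langle uv\rangle$ differs from its value at $b=0$ by $O(b\epsilon^2)$. These bounds are uniform in $\eta\ge0$, and the shifted averages are continuous at $\eta=0$. Equation \eref{split} now gives
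\begin{equation}
\RE g_j(\omega;b)=K_j(\omega;b)-K_j(\omega;0)+O\left(\frac b{1+\omega^2}\right),
\label{reduction}
\end{equation}
where the remainder is an ordinary function on the whole real axis.

\section{Generic Results for the Two-Level Term of the Virial Expansion}

\subsection{The Energy Representation}

Subtract \eref{K0} from \eref{circle}, and replace $\lambda$ and $e^{-\omega^2/4}$ by one. Since $2\sin^2\theta=1-\cos2\theta$, the angular integral is given by \eref{Iint}. For $j=1,2$ we obtain
\begin{eqnarray}
f_1(y)=c\,y\,e^{-y^2}\left[I_0(y^2)-I_1(y^2)\right],\qquad c=(\pi/2)^{3/2},
\label{f1}\\
f_2(y)=c\,y\,e^{-y^2}\left[3I_0(y^2)+I_1(y^2)\right]-\pi .
\label{f2}
\end{eqnarray}
Both functions can be expressed through
\begin{equation}
\phi(y)=e^{-y^2}I_0(y^2)=\frac1{2\pi}\int_0^{2\pi}d\theta\,e^{-2y^2\sin^2\theta}.
\label{phi}
\end{equation}
Indeed, $I_0'=I_1$ by \eref{Iint}, so that
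\begin{equation}
f_1=-\frac c2\,\phi',\qquad f_1+f_2=4c\,y\,\phi-\pi .
\label{fphi}
\end{equation}
By \eref{Ias}, the functions $f_1$, $f_2$, and hence $\phi'$, are $O\left(1/(1+y^2)\right)$.

This decay bounds the cost of both replacements. Because $0\le w_j\le1$, setting $\lambda=1$ changes \eref{circle} by at most $(2\pi)^{3/2}e^{-\omega^2/4}$ times
\[
y\left[\phi(\lambda y)-\phi(y)\right]=O\left(y\int_{\lambda y}^{y}\frac{dz}{z^2}\right)=O\left(\frac1\lambda-1\right)=O(b).
\]
Removing the factor $e^{-\omega^2/4}$ then costs $(1-e^{-\omega^2/4})|f_j(y)|\le\min(1,\omega^2)\,O(b/\omega^2)$. Together with \eref{reduction}, this proves
\begin{equation}
\RE g_j(\omega;b)=f_j\left(\frac{|\omega|}{4\sqrt b}\right)+O\left(\frac b{1+\omega^2}\right),\qquad\omega\ne0.
\label{energy}
\end{equation}

\subsection{The Time Representation}

The term with $\delta(\omega)$ contributes to the Fourier transform, but a sum rule makes it unnecessary to calculate it. By \eref{K},
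\[
\int d\omega\,K_j(\omega;b)=2\pi^{3/2}\left\langle e^{-r^2}+2w_j(1-e^{-r^2})\right\rangle_b .
\]
Set $h=0$ at fixed $x$ inside this average. The factor $e^{-r^2}$ changes by at most $h^2$. The weight $w_j$ changes by $\pm h^2/(4r^2)$, and it multiplies $1-e^{-r^2}\le r^2$. The average thus changes by $O(b)$, and \eref{reduction} yields $\int d\omega\,\RE g_j=O(b)$.

Up to $O(b)$, we may therefore replace $e^{-i\omega t}$ by $e^{-i\omega t}-1$, which vanishes at $\omega=0$. With $s=\sqrt b\,|t|$, Eq.~\eref{energy} gives
\begin{eqnarray}
\int d\omega\,e^{-i\omega t}\,\RE g_j(\omega;b)=8\sqrt b\;T_j(s)+O(b),
\label{time}\\
T_j(s)=\int_0^\infty dy\,f_j(y)\left[\cos(4sy)-1\right].
\nonumber
\end{eqnarray}
Both integrals $T_j$ follow from the fact that $\phi$ reproduces itself under the sine transform (see the Appendix):
\begin{equation}
c\int_0^\infty dy\,\phi(y)\sin(4sy)=\frac{\pi^2}8\,\phi(s),\qquad s>0.
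\label{sine}
\end{equation}
The first relation in \eref{fphi} and an integration by parts give
\begin{equation}
T_1(s)=-2cs\int_0^\infty dy\,\phi(y)\sin(4sy)=-\frac{\pi^2}4\,s\,e^{-s^2}I_0(s^2).
\label{T1}
\end{equation}
The second relation in \eref{fphi} and the integral $\int_0^\infty dy\,\sin(4sy)/y=\pi/2$ give
\[
\int_0^\infty dy\,\left[f_1(y)+f_2(y)\right]\frac{\sin(4sy)}{4y}=\frac{\pi^2}8\left[\phi(s)-1\right].
\]
Since $f_1+f_2$ is absolutely integrable, we may differentiate under the integral, and the derivative is continuous up to $s=0$. As $\phi'(0)=0$, we find $T_1+T_2=\pi^2\phi'/8$. Subtracting \eref{T1} leaves
\begin{equation}
T_2(s)=\frac{\pi^2}4\,s\,e^{-s^2}I_1(s^2).
\label{T2}
\end{equation}

Inserting \eref{energy}, \eref{time}, \eref{T1} and \eref{T2} into \eref{pairs} completes the proof of the following statement.

\begin{theorem}\label{main}
For the ensemble \eref{ens}, for every $N\ge2$ and every real $t$,
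\begin{eqnarray}
\fl \RE\cc{\mathcal G^{(2)}_{p\ne q}(t)}
=\frac{2\pi^2}\Delta\left[b_{pq}|t|\,e^{-b_{pq}t^2}I_1(b_{pq}t^2)+O(b_{pq})\right],
\label{R1}\\
\fl \RE\cc{\mathcal G^{(2)}_{pp}(t)}
=-\frac{2\pi^2}\Delta\sum_{n\ne p}\left[b_{pn}|t|\,e^{-b_{pn}t^2}I_0(b_{pn}t^2)+O(b_{pn})\right].
\label{R2}
\end{eqnarray}
For every real $\omega\ne0$,
\begin{eqnarray}
\fl \RE\cc{\mathcal G^{(2)}_{p\ne q}(\omega)}
=\left(\frac\pi2\right)^{3/2}|\bar\omega|\,e^{-\bar\omega^2}\left[3I_0(\bar\omega^2)+I_1(\bar\omega^2)\right]-\pi
+O\left(\frac{b_{pq}}{1+\omega^2}\right),
\label{R3}\\
\fl \RE\cc{\mathcal G^{(2)}_{pp}(\omega)}
=\sum_{n\ne p}\left\{\left(\frac\pi2\right)^{3/2}|\bar\omega|\,e^{-\bar\omega^2}\left[I_0(\bar\omega^2)-I_1(\bar\omega^2)\right]
+O\left(\frac{b_{pn}}{1+\omega^2}\right)\right\}.
\label{R4}
\end{eqnarray}
Here $\bar\omega=\omega/(4\sqrt{b_{pq}})$ in \eref{R3} and $\bar\omega=\omega/(4\sqrt{b_{pn}})$ in \eref{R4}. Pairs with zero variance contribute zero. The implied constants are absolute.
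\end{theorem}

The leading terms are the four generic results of \cite[Section 6]{KYC}, with the regulator $e^{-\eta|t|}$ displayed there taken at $\eta\to+0$. The saddle point approximation was justified there by rough estimates, for frequencies up to the scale of the off-diagonal entries. On that scale, $|\omega|\sim1/|t|\sim\sqrt b$, a pair contributes a leading term of order $1$ in energy and $\sqrt b/\Delta$ in time. The errors are $O(b)$ and $O(b/\Delta)$, respectively. The bounds remain valid at all other frequencies and times, but as absolute rather than relative bounds.

\section{Application to the Critical PLBRMT}

The two-level terms of the spectral and the LDOS correlation functions considered in \cite{KYC} are
\[
R_2^{(2)}=\frac{\Delta^2}{2\pi^2}\sum_{p,q}\RE\cc{\mathcal G^{(2)}_{pq}},\qquad
C_2^{(2)}=\frac{\Delta^2}{2\pi^2}\sum_p\RE\cc{\mathcal G^{(2)}_{pp}}.
\]
We use the level spacing of the diagonal ensemble, $\Delta=\sqrt{2\pi}/N$, and the small-bandwidth form of the critical variances, $b_{pn}=B^2/(2|p-n|^2)$ with $0<B\le1/\sqrt2$. Then $\sum_{n\ne p}b_{pn}=O(B^2)$ uniformly in $N$. Put $\tilde\omega=|\omega|/(\sqrt8B)$ and $y_{pn}=\tilde\omega|p-n|$. For $\omega\ne0$, Theorem~\ref{main} gives
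\begin{eqnarray}
\fl R_2^{(2)}(\omega)=\frac1{N^2}\sum_{p\ne n}\left[\sqrt{2\pi}\,y_{pn}e^{-y_{pn}^2}I_0(y_{pn}^2)-1\right]+O\left(\frac{B^2}N\right),\\
\fl C_2^{(2)}(\omega)=\frac1{2N^2}\sum_{p\ne n}\sqrt{\frac\pi2}\,y_{pn}e^{-y_{pn}^2}\left[I_0(y_{pn}^2)-I_1(y_{pn}^2)\right]+O\left(\frac{B^2}N\right),
\end{eqnarray}
where the sums run over ordered pairs. These are the expressions of \cite[Section 7]{KYC}. For the profile $b_{pn}=B^2/[2(B^2+|p-n|^2)]$, they hold with $y_{pn}=\tilde\omega\sqrt{B^2+|p-n|^2}$.

The scaling of $C_2^{(2)}$ follows because $f_1$ is a total derivative: \eref{fphi} gives $\int_0^\infty f_1\,dy=c/2$. Since $f_1$ is continuous and $O\left(1/(1+y^2)\right)$, its Riemann sums converge. For $\tilde\omega\to0$ and $N\tilde\omega\to\infty$ we obtain
\begin{equation}
\fl NC_2^{(2)}(\omega)=\frac2\pi\sum_{k=1}^{N-1}\left(1-\frac kN\right)f_1(k\tilde\omega)+O(B^2)
=\frac{\sqrt\pi B}{|\omega|}\left[1+o(1)\right].
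\end{equation}
This reproduces the energy scale $E_0=\sqrt\pi B$ of \cite{KYC}.

\section{Conclusions}

We have proved the formulas of \cite{KYC} for the two-level term of the orthogonal VE, Eqs.~\eref{R1}--\eref{R4}, for any profile of variances $b_{ik}\le1/4$. The integral over two supermatrices is replaced by the angular integral \eref{circle}. The saddle point approximation is replaced by the omission of the regular terms in \eref{split} and of the explicit factors $\lambda$ and $e^{-\omega^2/4}$. Each omission costs $O(b)$ per pair, so the errors are summable for the critical PLBRMT. The divergent series does not arise.

Like the formulas it proves, Theorem~\ref{main} concerns the two-level term. It does not estimate the contributions of three or more levels, and it makes no statement about the convergence of the VE.

\appendix

\section{Evaluation of the Sine Transform}

For $a>0$, let $S(s)=\int_0^\infty dy\,e^{-2ay^2}\sin(4sy)$. An integration by parts gives $aS'=1-4sS$. Since $S(0)=0$,
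\begin{equation}
\int_0^\infty dy\,e^{-2ay^2}\sin(4sy)=\frac1a\int_0^sdz\,e^{-2(s^2-z^2)/a}.
\label{gauss}
\end{equation}
Fix $s>0$, put $a=\sin^2\theta$, and average over $0<\theta<\pi$.

By \eref{phi}, the left-hand side becomes the improper integral $\int_0^\infty dy\,\phi(y)\sin(4sy)$. The two integrations may be interchanged by bounded convergence, because the second mean value theorem bounds the $y$ integral over any interval $[0,Y]$ by $1/(2s)$.

On the right-hand side the integrand is positive. The substitution $\kappa=\cot\theta$, followed by $z=s\cos\alpha$, gives
\begin{eqnarray}
\fl \frac1\pi\int_0^sdz\int_{-\infty}^\infty d\kappa\,e^{-2(s^2-z^2)(1+\kappa^2)}
=\int_0^s\frac{e^{-2(s^2-z^2)}\,dz}{\sqrt{2\pi(s^2-z^2)}}
\nonumber\\
=\frac1{\sqrt{2\pi}}\int_0^{\pi/2}d\alpha\,e^{-2s^2\sin^2\alpha}=\sqrt{\frac\pi8}\,\phi(s).
\end{eqnarray}
Since $c\sqrt{\pi/8}=\pi^2/8$, this proves \eref{sine}.

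\end{document}
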